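\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\risk}{\mathrm{Risk}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\interior}{int}

\title{Robust Classification with a Fixed Kernel:\\ When Is the Mean the Only Choice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Van Rooyen, Menon and Williamson showed that linear loss, which yields the mean classifier, is the only calibrated convex loss robust to symmetric label noise. Their notion of robustness concerns all function classes at once. We fix one kernel, one regularization radius and one noise rate, and determine exactly which convex losses are immune. Linear loss remains the only loss immune at every radius if and only if the kernel violates the maximum principle. The Gaussian kernel violates it, as does every admissible radial kernel in two or more dimensions. For kernels that obey it, the support vector machine is immune too.
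\end{abstract}

\section{Introduction}

A kernel machine for binary classification is specified by a loss $\ell$, a kernel $K$ and a radius $r$. Given a distribution $P$ of labeled instances, it solves
$$
\min_{\norm{f}\le r}\ \EE_{(x,y)\sim P}\,\ell(y,f(x))
$$
in the Hilbert space of $K$, and predicts with the sign of $f$. For the linear loss $1-yv$ the solution is a multiple of the \emph{mean classifier},
$$
\Phi(P)=\EE_{(x,y)\sim P}\,yK(x,\cdot).
$$
Flipping each label with probability $\sigma<\frac12$ multiplies $\Phi(P)$ by $1-2\sigma$, and so changes no prediction.

Van Rooyen, Menon and Williamson \cite{mean} prove a converse, their theorem on the uniqueness of linear loss. It assumes that noise of every rate preserves the order of the risks of every pair of score distributions. This asks far more than a user needs. The user has one kernel, and cares only whether the minimizer makes more mistakes. Characterizing the robust \emph{pairs} of loss and function class is left open in \cite[Section 4.2]{unhinged}. We answer this question for convex losses and a large family of kernels, including the Gaussian, Laplace and Mat\'ern kernels.

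\begin{itemize}
\item We show that a kernel machine is immune exactly when scores can be clipped, at no cost in norm or loss, to the interval on which the loss is linear. In every other case noise of any rate strictly increases the error on some distribution (Theorem~\ref{main}).
\item For smooth kernels, we show that every immune machine is the mean classifier, and we compute the radius at which immunity ends (Theorem~\ref{smooth}).
\item We identify the kernels for which uniqueness fails. They are those that obey the maximum principle (Theorem~\ref{maxp}). Among radial kernels they occur only in dimension one (Theorem~\ref{radial}).
\item For the Gaussian kernel we drop convexity, and show that noise either has no effect or can move the error from nearly $0$ to nearly $1$ (Theorem~\ref{gauss}).
\end{itemize}
The proofs are in Appendix~\ref{proofs}.

\section{Background}

Let $X$ be a connected topological space with more than one point, and let $Y=\{-1,1\}$. For a distribution $P$ on $X\times Y$ write $\risk_\ell(P,f)=\EE_P\,\ell(y,f(x))$ and $\risk_{01}(P,f)=P(yf(x)\le0)$. The distribution $P_\sigma$ is obtained by flipping labels independently with probability $\sigma\in(0,\frac12)$. As in the robustness theorems of \cite{mean}, we compare minimizers of population risks.

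\subsection{Kernels}

A kernel $K$ on $X$ is \emph{admissible} if it is continuous, takes values in $(0,1]$, and has a positive definite Gram matrix $K_T$ on every finite set $T\subseteq X$. The Gaussian kernel $e^{-\norm{x-x'}^2/2}$, the Laplace kernel $e^{-\norm{x-x'}}$, and the Mat\'ern and rational quadratic kernels are admissible on any connected subset of $\RR^d$. All kernels below are admissible.

Let $\HH$ be the reproducing kernel Hilbert space of $K$, let $\phi(x)=K(x,\cdot)$, and let $B_r$ be the closed ball of radius $r$ in $\HH$. The interpolant of least norm of given values on $T$ is the unique interpolant in $\Span\phi(T)$. We use the standard formula
\begin{equation}\label{normformula}
\norm{f}^2=\sup_{T\text{ finite}} f_T^\top K_T^{-1}f_T ,
\end{equation}
where $f_T$ is the vector of values of $f$ on $T$. The quadratic form increases with $T$. The supremum is infinite exactly when $f\notin\HH$, and we then write $\norm f=\infty$.

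\subsection{Convex Losses and Label Noise}\label{losses}

Outside Section~\ref{cost}, losses are convex in the score and classification calibrated \cite{bjm}. Put $\ell_\pm=\ell(\pm1,\cdot)$. Calibration means that $\eta\ell_++(1-\eta)\ell_-$ has a negative right derivative at $0$ when $\eta>\frac12$, and a positive left derivative when $\eta<\frac12$. Letting $\eta\to\frac12$ shows that $\ell_++\ell_-$ has derivative zero at $0$. Both convex summands are then differentiable there. After scaling, and subtracting a function of $y$, we may assume
\begin{equation}\label{normalize}
\ell(y,0)=0,\qquad \partial_v\ell(y,0)=-y .
\end{equation}
Convexity gives $\ell(y,v)\ge-yv$. Define
$$
s=\tfrac12(\ell_++\ell_-)\ge0,\qquad J=\{v:s(v)=0\}.
$$
The set $J$ is a closed interval containing $0$, and consists of the scores at which $\ell(y,v)=-yv$ for both labels. We call it the \emph{linear range}. The loss is \emph{linear} if $J=\RR$. Hinge loss has $J=[-1,1]$, while the logistic, exponential and square losses have $J=\{0\}$.

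With $\beta=2\sigma/(1-2\sigma)$ and $\tilde\ell=\ell+\beta s$,
\begin{equation}\label{noise}
\risk_\ell(P_\sigma,f)=(1-2\sigma)\,\risk_{\tilde\ell}(P,f).
\end{equation}
Splitting off the label-free part $s$ is a familiar device; see \cite{patrini}.

We call the minimizers of $\risk_\ell(P,\cdot)$ over $B_r$ \emph{clean}, and those of $\risk_\ell(P_\sigma,\cdot)$ \emph{noisy}. Each kind forms a nonempty closed convex set. The elements of least norm are denoted $f_P$ and $f_{P_\sigma}$.

\begin{definition}
The machine $(\ell,K,r)$ is \emph{immune} at rate $\sigma$ if $f_P(x)f_{P_\sigma}(x)\ge0$ for all $P$ and $x$. It is \emph{harmed} at rate $\sigma$ if there is a finitely supported $P$ such that all clean minimizers $f$ and all noisy minimizers $\tilde f$ are nonzero on the support and satisfy
$$
\risk_{01}(P,\tilde f)>\risk_{01}(P,f).
$$
\end{definition}
The two properties exclude each other. Harm cannot be avoided by a favorable choice of minimizer or of tie-breaking rule.

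\section{When Is a Kernel Machine Immune?}

For a function $f$, let $[f](x)$ be the point of $J$ nearest to $f(x)$.

\begin{definition}
\emph{Clipping is free} for $(\ell,K,r)$ if every $f\in B_r$ that vanishes somewhere on $X$ satisfies
\begin{itemize}
\item[(L)] $\ell(y,[f](x))\le\ell(y,f(x))$ for all $x$ and $y$, and
\item[(N)] $\norm{[f]}\le\norm f$.
\end{itemize}
\end{definition}

\begin{theorem}[Characterization of Immunity]\label{main}
Let $K$ be admissible, let $\ell$ be convex and calibrated, and let $r>0$ and $\sigma\in(0,\frac12)$.
\begin{enumerate}
\item If clipping is free, the machine is immune at rate $\sigma$. Moreover $f_{P_\sigma}=f_P$, unless $f_P$ predicts a single label throughout $X$.
\item Otherwise the machine is harmed at rate $\sigma$. If \emph{(L)} fails, this happens on a distribution with three atoms on which every clean minimizer makes no error.
\end{enumerate}
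\end{theorem}
The first part follows by clipping a convex combination of the two solutions. The second takes more work, since the geometry of the features is given and we may only choose instances, weights and labels.

The criterion does not involve $\sigma$, so immunity at one rate implies immunity at all rates. It is also monotone in $r$. It passes to increasing limits of radii, because the norm \eqref{normformula} is lower semicontinuous under pointwise convergence. Hence there is a \emph{critical radius} $r^*(\ell,K)\in[0,\infty]$ such that the machine is immune for $r\le r^*$ and harmed for $r>r^*$.

If $0$ is an endpoint of $J$, then (L) fails for arbitrarily small functions by \eqref{normalize}, and so $r^*=0$.

\subsection{Relation to the Mean Classifier}

A function of unit norm that vanishes at $x'$ is bounded at $x$ by the distance from $\phi(x)$ to the line through $\phi(x')$, and this bound is attained. The supremum of these distances is
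$$
\kappa=\sup_{x,x'\in X}\sqrt{K(x,x)-\frac{K(x,x')^2}{K(x',x')}}\ \in(0,1].
$$

\begin{theorem}[Smooth Kernels]\label{smooth}
Suppose $X\subseteq\RR^d$ is open and every function in $\HH$ is differentiable. Then $(\ell,K,r)$ is immune if and only if
$$
[-r\kappa,r\kappa]\subseteq J .
$$
In that case, if $\Phi(P)\ne0$, the functions $f_P$ and $\Phi(P)$ never have opposite signs, and $f_P=r\Phi(P)/\norm{\Phi(P)}$ unless $\Phi(P)$ predicts a single label throughout $X$.
\end{theorem}
The reason is that clipping creates corners, and $\HH$ contains no function with a corner. For such kernels the mean is the only immune classifier even at a single radius.

\subsection{Relation to the SVM}

Rough kernels can behave differently. Say that $K$ obeys the \emph{maximum principle} if interpolation never overshoots, that is,
$$
\sup_{x\in X}|g(x)|=\max_{u\in T}|g(u)|\qquad\text{for all finite $T$ and all }g\in\Span\phi(T).
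$$

\begin{theorem}[The Exceptional Kernels]\label{maxp}
For an admissible kernel the following are equivalent.
\begin{enumerate}
\item[(a)] $K$ obeys the maximum principle.
\item[(b)] Every inverse Gram matrix $Q=K_T^{-1}$ satisfies $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$.
\item[(c)] Clipping to $[-1,1]$ does not increase the norm of any $f\in\HH$.
\item[(d)] For hinge loss, $f_{P_\sigma}=f_P$ for all $P$, $\sigma$ and $r$.
\item[(e)] Some nonlinear, convex, calibrated loss is immune at every radius.
\end{enumerate}
When these hold, a nonlinear margin loss $\psi(yv)$ is immune at every radius if and only if $\max J$ minimizes $\psi$.
\end{theorem}
The links between (a), (b) and (c) are classical in potential theory, and go back to Beurling and Deny \cite{bd}. The new point is that (e) forces them.

The immune machine in (d) is different from the mean. Take two instances with opposite labels and very unequal weights. The mean assigns the heavier label to both, whereas the SVM fits both once $r$ is large.

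\begin{theorem}[Radial Kernels]\label{radial}
The Laplace kernel on $\RR$ obeys the maximum principle. If $d\ge2$ and $X\subseteq\RR^d$ has nonempty interior, no admissible kernel of the form $k(\norm{x-x'})$ obeys it. For the Laplace kernel on $\RR^d$ with $d\ge2$, hinge loss has critical radius $1$.
\end{theorem}
The second claim needs no smoothness. Its proof applies the maximum principle to the kernel mean of a circle, and then lets the radius of the circle follow a random walk.

\section{How Much Can Noise Cost?}\label{cost}

The increase in error in Theorem~\ref{main} may be small. For the Gaussian kernel in high dimension it can be as large as possible, and convexity plays no role.

\begin{theorem}[Zero--One Law]\label{gauss}
Fix $r>0$ and $\sigma\in(0,\frac12)$, and use the Gaussian kernel. Let $\ell$ be any loss that is Lipschitz on $[-r,r]$ and satisfies \eqref{normalize}.
\begin{enumerate}
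\item If $\ell_++\ell_-$ is constant on $[-r,r]$, the clean and noisy minimizers coincide for every $P$.
\item Otherwise, for every $\epsilon>0$ there are a dimension $d$ and a finitely supported $P$ on $\RR^d\times Y$, with deterministic labels, such that all clean minimizers $f$ and all noisy minimizers $\tilde f$ satisfy
$$
\risk_{01}(P,f)\le\epsilon,\qquad \risk_{01}(P,\tilde f)\ge1-\epsilon .
$$
\end{enumerate}
\end{theorem}
The first part is the known sufficient condition of \cite{ghosh}. Its necessity was shown in \cite{mean,unhinged} for the preservation of all risk orderings. The second part shows that it is needed even to exclude complete failure. In particular, a universal kernel gives no protection that is uniform over distributions and dimensions at any fixed radius.

\section{Putting It Together: Uniqueness for One Kernel}

Theorems~\ref{main}--\ref{radial} give the following form of the uniqueness theorem.

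\begin{corollary}[Uniqueness of Linear Loss for a Fixed Kernel]\label{unique}
Fix one rate $\sigma\in(0,\frac12)$ and one admissible kernel that violates the maximum principle. If a convex, calibrated loss is not harmed at any radius, then
$$
\ell(y,v)=-cyv+g(y)\qquad\text{for some $c>0$ and some }g:Y\to\RR .
$$
This applies to every kernel in Theorem~\ref{smooth}, and to every admissible radial kernel on an open connected set of dimension at least two. The conclusion is false for every admissible kernel that obeys the maximum principle.
\end{corollary}
A loss that is robust in the sense of \cite{mean} has the same clean and noisy minimizers over every class. Corollary~\ref{unique} therefore contains the uniqueness theorem of \cite{mean} for calibrated losses. Table~\ref{table} lists some critical radii.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Loss & Gaussian, diameter $D$ & Laplace, $\RR^d$, $d\ge2$ & Laplace, $\RR$\\
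\midrule
Linear & $\infty$ & $\infty$ & $\infty$\\
Hinge & $(1-e^{-D^2})^{-1/2}$ & $1$ & $\infty$\\
Logistic, exponential, square & $0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{The critical radius $r^*$. For the Gaussian kernel, $X$ is any open connected subset of $\RR^d$ of diameter $D\le\infty$.}\label{table}
\end{table}

\subsection{Comparisons with Previous Work}

\subsubsection{Uniqueness Theorems}

The uniqueness theorem appears in both \cite{mean} and \cite{unhinged}. Lemire Paquin, Chaib-draa and Gigu\`ere \cite{paquin} give a multiclass version, for losses whose sum over the labels is constant. These results start from the constant-sum condition, or from an ordering property equivalent to it. We start from the predictions of a single machine. Theorem~\ref{maxp} shows that the answer then depends on the kernel.

\subsubsection{Counterexamples for Linear Classes}

Long and Servedio \cite{ls} show that noise defeats every convex potential on some separable data set with three distinct points in the plane. Mansour, Nock and Williamson \cite{mnw} extend this to asymmetric proper losses, and draw attention to the role of the model class. Our three-point example follows \cite{ls} in using a point with a large score to move the boundary across another point. Those constructions choose the feature vectors, and make some of them very short. This is impossible with a fixed kernel that has $K(x,x)=1$.

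\subsubsection{Sufficient Conditions}

The SVM equals the mean classifier when $r\le1$ \cite{mean,unhinged}. Theorem~\ref{smooth} replaces this with the exact threshold $r\le1/\kappa$ for smooth kernels. Manwani and Sastry \cite{ms} show that square loss is robust over unconstrained linear classes. By Theorem~\ref{main}, this does not survive a fixed norm constraint for any admissible kernel. Condition (L) is a local form of the clippability used in the statistical analysis of SVMs \cite{sc}. Finally, immunity does not imply accuracy: the mean can perform poorly on clean separable data \cite{perils}.

\section{Conclusion}

For convex losses and admissible kernels, immunity to symmetric label noise is decided by whether clipping is free. The mean classifier is the only choice that is immune at all radii, except for kernels with a maximum principle, where the SVM is also immune. We have not treated kernels of finite rank or kernels that take non-positive values. For nonconvex losses our result covers only the Gaussian kernel, with the dimension allowed to grow.

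\appendix
\section{Proofs of the Theorems}\label{proofs}

By \eqref{noise}, we may work with the clean objective $R=\risk_\ell(P,\cdot)$ and the noisy objective $\tilde R=\risk_{\tilde\ell}(P,\cdot)$. Weights need not sum to one, as normalizing them changes no minimizer. We refer to the symmetry that replaces $\ell(y,v)$ by $\ell(-y,-v)$, negates all functions and flips all labels as \emph{reflection}.

We use two standard facts about a finite sample $(x_i,y_i)$ with weights $p_i$. Both apply equally to $\tilde\ell$.

\paragraph{Optimality.} For convex $\ell$, a function $f\in B_r$ minimizes $R$ if and only if
\begin{equation}\label{kkt}
\lambda f=-\sum_i p_i\gamma_i\phi(x_i)
\end{equation}
for some subgradients $\gamma_i\in\partial\ell(y_i,f(x_i))$ and some $\lambda\ge0$ with $\lambda(r-\norm f)=0$. If $\lambda>0$ then $f$ is the only minimizer, since $R(g)-R(f)\ge\lambda\ip{f}{f-g}>0$ for all other $g\in B_r$.

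\paragraph{Stability.} For finite $T$, the set $\{f_T:f\in B_r\}$ is compact. Suppose an objective is a continuous function of $f_T$, and all its minimizers have $f_T$ in an open set. Then the same is true of the minimizers of any objective that is uniformly close enough to it on $B_r$. This applies in particular when small weights are added to a sample.

\subsection{Proof of Theorem \ref{main}}

\begin{proof}[Proof of part 1]
Write $f=f_P$ and $\tilde f=f_{P_\sigma}$. We have $R\le\tilde R$, with equality for $J$-valued functions.

Suppose $f(x)\tilde f(x)<0$. Then $g=(1-t)f+t\tilde f$ vanishes at $x$ for some $t\in(0,1)$. Since clipping is free, $[g]\in B_r$ and
$$
\tilde R([g])=R([g])\le R(g)\le(1-t)R(f)+tR(\tilde f)\le R(\tilde f)\le\tilde R(\tilde f).
$$
As $\tilde f$ minimizes $\tilde R$, equality holds throughout. Hence $\tilde f$ is a clean minimizer, so $\norm f\le\norm{\tilde f}$, and $[g]$ is a noisy minimizer. Strict convexity gives $\norm{[g]}\le\norm g<\norm{\tilde f}$, contrary to the choice of $\tilde f$. This proves immunity.

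If $f$ does not have one strict sign throughout $X$, it has a zero, since $X$ is connected. Then $[f]$ is a clean minimizer of no larger norm, so $f=[f]$ and $\tilde R(f)=R(f)=\min_{B_r}R$. The noisy minimizers therefore form a subset of the clean ones that contains $f$. Thus $\tilde f=f$.
\end{proof}

\begin{proof}[Proof of part 2 when \emph{(L)} fails]
Let (L) fail at $x$ for some $f_0\in B_r$ with $f_0(x_0)=0$. By reflection, assume $f_0(x)>b:=\max J$. The function $\ell_-$ increases on $[0,\infty)$, so the failure is $\ell_+(f_0(x))<\ell_+(b)$. Hence $\ell_+$ has negative slopes on some interval $(b,b_1)$.

\emph{Step 1: a second instance.} For $u\in X$ put
$$
k(u)=\frac{K(x,u)}{K(u,u)}>0,\qquad D(u)=\norm{\phi(x)-k(u)\phi(u)} .
$$
We have $D(x)=0$ and $rD(x_0)\ge f_0(x)>b$. By connectedness, $rD$ takes every value in $[0,rD(x_0)]$. Whenever $D(u)\le D(x_0)$,
$$
k(u)^2\ge k(u)^2K(u,u)=K(x,x)-D(u)^2\ge K(x,x)-D(x_0)^2=:k_0^2,
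$$
and $k_0>0$ because $K(x,x_0)>0$.

Since $\tilde\ell_-'(0)=1$, there is $\eta>0$ such that $\tilde\ell_-$ has no minimizer in $(-\eta,\infty)$. Also, $\tilde\ell_+$ has no minimizer below $b$. Choose
$$
b<v<\min\{b_1,\ b+k_0\eta,\ rD(x_0)\}
$$
at which $\ell_+$ and $\ell_-$ are differentiable. Then $s'(v)>0$ and $-1\le\ell_+'(v)<0$. Choose $x'$ with $rD(x')=v$, and write $k=k(x')$.

Every $g\in B_r$ satisfies $g(x)\le v+kg(x')$. Therefore
\begin{equation}\label{active}
g(x')\le-\eta\quad\Longrightarrow\quad g(x)<b .
\end{equation}

\emph{Step 2: the two solutions.} Put weight $p=1/|\ell_+'(v)|\ge1$ on $(x,1)$ and weight $k$ on $(x',-1)$. The function
$$
f=r\,\frac{\phi(x)-k\phi(x')}{D(x')}
$$
has $f(x)=v$, $f(x')=0$ and $\nabla R(f)=-\phi(x)+k\phi(x')$. By \eqref{kkt} it is the only clean minimizer.

A noisy minimizer $\tilde f$ satisfies
$$
\lambda\tilde f=c\,\phi(x)-c'\phi(x'),\qquad c\in-p\,\partial\tilde\ell_+(\tilde f(x)),\quad c'\in k\,\partial\tilde\ell_-(\tilde f(x')).
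$$
If $\lambda=0$ then $c=c'=0$, so both scores minimize their respective losses. This contradicts \eqref{active}. Hence $\lambda>0$, and $\tilde f$ is unique and has norm $r$.

The gradient $\nabla\tilde R(f)=\nabla R(f)+\beta p\,s'(v)\phi(x)$ does not vanish at $x'$, so it is not a multiple of $f$. Thus $\tilde f\ne f$. From $R(\tilde f)>R(f)$ and $\tilde R(\tilde f)\le\tilde R(f)$ we obtain
$$
p\,s(\tilde f(x))+k\,s(\tilde f(x'))<p\,s(v),
$$
and so $\tilde f(x)<v$.

If $\tilde f(x')\ge0$, then $v^{-1}\max\{\tilde f(x),0\}\,f$ has noisy risk at most that of $\tilde f$, and has norm less than $r$. This is impossible, so $\tilde f(x')<0$, and hence $c'\le k$. If $\tilde f(x)\le0$, then $c\ge p\ge1$, and
$$
\lambda\tilde f(x')=cK(x,x')-c'K(x',x')\ge0,
$$
which is again impossible. We conclude that $\tilde f(x)>0>\tilde f(x')$.

\emph{Step 3: a third instance.} Let $\rho(u)=K(x',u)/K(x,u)$. Both $f(u)/K(x,u)$ and $\tilde f(u)/K(x,u)$ are affine functions of $\rho(u)$. At $\rho(x)$ both are positive. At $\rho(x')$ the first is zero and the second is negative. The continuous function $\rho$ takes every intermediate value, so some $x_*$ has
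$$
f(x_*)>0>\tilde f(x_*).
$$

Increase the weight of $(x',-1)$ by a small $\tau>0$. By stability, the strict signs found above persist for all minimizers. The new clean gradient at $f$ does not vanish at $x'$, so $f$ is no longer optimal. Every new clean minimizer $f_1$ therefore satisfies
$$
R(f_1)+\tau\ell_-(f_1(x'))<R(f)\le R(f_1),
$$
which forces $f_1(x')<0$.

Finally, add $(x_*,1)$ with a weight small enough to preserve all these signs. Every clean minimizer is now correct on all three atoms, and every noisy minimizer is negative at $x_*$.
\end{proof}

\begin{proof}[Proof of part 2 when \emph{(L)} holds and \emph{(N)} fails]
Since (L) holds, $0\in\interior J$. Take $f_0\in B_r$ with $f_0(x_0)=0$ and $\norm{[f_0]}>\norm{f_0}$. By \eqref{normformula} there is a finite $T\ni x_0$ with
\begin{equation}\label{bad}
[f_0]_T^\top K_T^{-1}[f_0]_T>\norm{f_0}^2 .
\end{equation}
This inequality survives a slight shrinking of $f_0$, so assume $\norm{f_0}<r$.

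\emph{Step 1: an interpolant that overshoots.} Let $g$ have least norm subject to the following constraints for $u\in T$:
$$
g(u)=f_0(u)\ \text{ if }f_0(u)\in J,\qquad
\pm g(u)\ge\pm[f_0](u)\ \text{ if }\pm f_0(u)>\pm[f_0](u).
$$
The function $f_0$ is feasible, so $\norm g\le\norm{f_0}$. Let $A\ni x_0$ be the set of points of $T$ where $g=[f_0]$, that is, where the constraint is tight. Then $g\in\Span\phi(A)$ and $g(A)\subseteq J$. By \eqref{bad} there is some $z\in T\setminus A$, and it has $g(z)\notin J$.

By reflection, assume $g(z)>b:=\max J$. Shrink $g$ slightly, so that $g(A)\subseteq\interior J$ and still $g(z)>b$.

\emph{Step 2: raising the norm to $r$.} By connectedness, there are points $u\notin T$ with $\norm{\phi(u)-\phi(x_0)}$ arbitrarily small. Choose one with $\pm r\norm{\phi(u)-\phi(x_0)}\in\interior J$. Let $h$ be a unit vector in $\Span\phi(A\cup\{u\})$ that vanishes on $A$, with its sign chosen so that $h(z)\ge0$.

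Add a positive multiple of $h$ to $g$ to make the norm equal to $r$. The values on $A$ are unchanged and $g(z)$ does not decrease. Since $g(x_0)=0$, we also have $g(u)\in\interior J$. Adjoin $u$ to $A$.

Now consider the functions of norm $r$ in $\Span\phi(A)$ that satisfy
$$
g(A)\subseteq\interior J\setminus\{0\},\qquad g(x_0)<0,\qquad g(z)>b .
$$
They form a relatively open subset of the sphere. It is nonempty, as we can perturb the values on $A$ and renormalize. Because $|A|\ge2$, the values $g(z)$ on this set include an interval. We may therefore choose $g$ in it so that $\ell_+$ and $\ell_-$ are differentiable at $v=g(z)$. By connectedness $g$ has a zero $x_*$, and $x_*\notin A\cup\{z\}$.

\emph{Step 3: the sample.} Write $g=\sum_{u\in A}c_u\phi(u)$, and put weight $|c_u|$ on $(u,\sign c_u)$. Both objectives have gradient $-g$ at $g$, so $g$ is the only minimizer of each.

Since $\ell_-'(v)\ge1$ and $s'(v)>0$, we can choose $\eta>0$ with
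\begin{equation}\label{between}
\ell_-'(v)<\eta\,\frac{K(x_*,x_*)}{K(z,x_*)}<\ell_-'(v)+\beta s'(v).
\end{equation}
Add weight $\tau$ on $(z,-1)$ and weight $\tau\eta$ on $(x_*,1)$, and let $\tau\to0$. By stability, the values of any clean or noisy minimizer $f$ on $A\cup\{z,x_*\}$ tend to those of $g$. In particular $f$ has the signs of $g$ on $A\cup\{z\}$, and its values on $A\cup\{x_*\}$ lie in $\interior J$. Equation \eqref{kkt} becomes
$$
\lambda f=g+\tau\eta\,\phi(x_*)-\tau\gamma\,\phi(z).
$$
Here $\gamma\to\ell_-'(v)$ in the clean case and $\gamma\to\ell_-'(v)+\beta s'(v)$ in the noisy case, since subgradients converge at a point of differentiability. The right side is nonzero for small $\tau$, so $\lambda>0$. Evaluating at $x_*$ gives
$$
\lambda f(x_*)=\tau\big(\eta K(x_*,x_*)-\gamma K(z,x_*)\big).
$$
By \eqref{between}, this is positive in the clean case and negative in the noisy case. The label of $x_*$ is $1$, and the predictions agree on the rest of the support. The machine is therefore harmed.
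\end{proof}

\subsection{Proof of Theorem \ref{smooth}}

\begin{proof}
If $[-r\kappa,r\kappa]\subseteq J$, every $f\in B_r$ with a zero is $J$-valued, so clipping is free.

Suppose instead that the inclusion fails. We may assume $0\in\interior J$, as otherwise (L) fails. Since $J$ is closed, some $f\in B_r$ has a zero and a value outside $J$, say $f(z)>b=\max J>0$. There is a point $u$ with $f(u)>b$ and $\nabla f(u)\ne0$. Otherwise $\{f=f(z)\}$ would be a nonempty proper subset of $X$ that is open and closed. The function $g=bf/f(u)$ lies in $B_r$ and has a zero. Near $u$ we have $[g]=\min\{g,b\}$, which is not differentiable at $u$. Thus $[g]\notin\HH$ and (N) fails. Theorem~\ref{main} now gives the equivalence.

For the last claim put $L(f)=-\ip{\Phi(P)}{f}$. Its only minimizer on $B_r$ is $m=r\Phi(P)/\norm{\Phi(P)}$. We have $L\le R$, with equality at every member of $B_r$ that has a zero. So if $m$ has a zero, then $f_P=m$. If $m(x)f_P(x)<0$ for some $x$, a strict convex combination $g$ of $m$ and $f_P$ vanishes at $x$. Then $R(g)=L(g)<L(f_P)\le R(f_P)$, a contradiction.
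\end{proof}

\subsection{Proof of Theorem \ref{maxp}}

\begin{proof}
For $Q=K_T^{-1}$ put $\Delta_i=Q_{ii}-\sum_{j\ne i}|Q_{ij}|$. Expanding the squares shows that
\begin{equation}\label{energy}
v^\top Qv=\sum_{i<j}|Q_{ij}|\big(v_i+\sign(Q_{ij})v_j\big)^2+\sum_i\Delta_iv_i^2 .
\end{equation}

(a)$\Rightarrow$(b). A function $g\in\Span\phi(T\setminus\{i\})$ has $(Qg_T)_i=0$, that is,
\begin{equation}\label{interp}
g(i)=-Q_{ii}^{-1}\sum_{j\ne i}Q_{ij}\,g(j).
\end{equation}
Prescribe $g(j)=-\sign Q_{ij}$ and use $g(i)\le1$.

(b)$\Rightarrow$(c). Clipping to $[-1,1]$ is odd and $1$-Lipschitz, so it increases no term of \eqref{energy}. Apply \eqref{normformula}.

(c)$\Rightarrow$(a). Let $g\in\Span\phi(T)$ satisfy $|g|\le1$ on $T$. Its clipped version interpolates the same values with no larger norm, and hence equals $g$. The general case follows by scaling.

(c)$\Rightarrow$(d). Clipping increases neither the norm nor the hinge loss, so $f_P$ and $f_{P_\sigma}$ take values in $[-1,1]$. On such functions $R=\tilde R$. Both are therefore the least norm minimizer of $R$ among the $[-1,1]$-valued members of $B_r$.

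(d)$\Rightarrow$(e) is immediate.

(e)$\Rightarrow$(c). By Theorem~\ref{main}, $0\in\interior J$, and clipping to $J$ does not increase the norm of any function with a zero. The same holds for $-J$, and by composition for the bounded interval $J\cap(-J)$. By scaling it holds for $[-1,1]$. It remains to remove the requirement of a zero.

As in (c)$\Rightarrow$(a), the least norm interpolant of values in $[-1,1]$ is bounded by $1$, provided one of the values is $0$. In \eqref{interp}, prescribe $0$ at an index $j\ne i$ where $|Q_{ij}|$ is smallest, and $-\sign Q_{ij}$ elsewhere. This gives
$$
\Delta_i\ge-m_i,\qquad m_i:=\min_{j\ne i}|Q_{ij}| .
$$

We claim that $\sum_im_i$ can be made arbitrarily small by enlarging $T$. Choose $x$ so that $h=\phi(x)$ is not constant. Then $0<h\le1$, $\norm h\le1$, and $h(X)$ is an interval. So there are $c$ and $\alpha>0$ for which $\{h\le c-\alpha\}$ and $\{h\ge c+\alpha\}$ are both infinite. Given a finite $T_0$, form $T$ by adding $N$ points from each of these sets. For every $i\in T$, at least $N$ indices $j$ then have $|h(i)\pm h(j)|\ge\alpha$ for both signs. Since $|Q_{ij}|\ge\frac12(m_i+m_j)$, equation \eqref{energy} yields
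$$
1\ge h_T^\top Qh_T\ge\Big(\frac{N\alpha^2}{2}-1\Big)\sum_im_i .
$$
This proves the claim.

Now let $f\in\HH$ be arbitrary and let $w$ be its clipping to $[-1,1]$. By \eqref{energy},
$$
w_{T_0}^\top K_{T_0}^{-1}w_{T_0}\le w_T^\top Qw_T\le f_T^\top Qf_T+\sum_im_if(i)^2\le\norm f^2\Big(1+\sum_im_i\Big).
$$
Let $N\to\infty$ and take the supremum over $T_0$ to obtain (c).

Finally, a nonlinear margin loss has $J=[-b,b]$ with $b$ finite. Given (c), condition (N) holds at every radius. Condition (L) holds at every radius exactly when $\psi(b)\le\psi(v)$ for all $v>b$. As $\psi$ decreases on $(-\infty,b]$, this says that $b$ minimizes $\psi$.
\end{proof}

\subsection{Proof of Theorem \ref{radial}}

\begin{proof}
For the Laplace kernel on $\RR$, the space $\HH$ is the Sobolev space $H^1(\RR)$ with $\norm f^2=\frac12\int(f^2+f'^2)$. Clipping increases neither integrand, so Theorem~\ref{maxp}(c) holds.

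Let $d\ge2$, and suppose that $k(\norm{x-x'})$ obeys the maximum principle. The set $X$ contains a closed planar disc, of radius $t_0$ say. The function $V=k(0)-k$ is continuous on $[0,2t_0]$ and positive except at $0$.

For $0<t\le t_0$, place $n$ equally spaced points on the concentric circle of radius $t$, and let $g$ be the average of their feature vectors. At the center $g$ equals $k(t)$. At each of the $n$ points it equals
$$
\bar k_n(t)=\frac1n\sum_{j=1}^n k\big(2t\sin(\pi j/n)\big)>0 .
$$
The maximum principle gives $k(t)\le\bar k_n(t)$. Letting $n\to\infty$,
\begin{equation}\label{super}
V(t)\ge\EE\,V(tZ),\qquad Z=2\sin\Theta,\quad\Theta\text{ uniform on }(0,\pi).
\end{equation}

Since $\int_0^\pi\log(2\sin\theta)\,d\theta=0$, we have $\EE\log Z=0$. A nondegenerate random walk with mean zero is almost surely unbounded above. So for independent copies $Z_i$ of $Z$, the sequence $t_m=tZ_1\cdots Z_m$, started at $t$, eventually exceeds $t_0$. It first does so in $(t_0,2t_0]$, as $Z\le2$. By \eqref{super}, the process $V(t_m)$ stopped at that time is a bounded supermartingale. Hence
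$$
V(t)\ge\min_{[t_0,2t_0]}V>0\qquad\text{for all }t\in(0,t_0].
$$
This contradicts the continuity of $V$ at $0$.

For the last claim, clipping is free at $r=1$, since all members of $B_1$ take values in $[-1,1]$. Let $r>1$. As $\EE Z=4/\pi>1$, we can fix $n$ with $\frac1n\sum_j2\sin(\pi j/n)>1$. For $k(t)=e^{-t}$ and small $t$, we then have $k(t)>\bar k_n(t)>r^{-2}$. The function $g/\bar k_n(t)$ equals $1$ at the $n$ points, exceeds $1$ at the center, and has norm $\bar k_n(t)^{-1/2}<r$. These properties persist if we also interpolate the value $0$ at a sufficiently distant point. Clipping changes this least norm interpolant while preserving its data, so it increases the norm. Thus (N) fails.
\end{proof}

\subsection{Proof of Theorem \ref{gauss}}

\begin{proof}
The identity \eqref{noise} does not use convexity, and gives the first part.

For the second part, $s$ is Lipschitz and not constant on $[-r,r]$. So there is $v$ with $0<|v|<r$ at which $\ell_+$ and $\ell_-$ are differentiable and $s'(v)\ne0$. By reflection, assume $v>0$. Choose $a\in\RR$ so that $k=K(0,a)$ satisfies $r\sqrt{1-k^2}=v$. Let $g$ be the positive multiple of $\phi(0)-k\phi(a)$ with norm $r$. Then $g(0)=v$ and $g(a)=0$.

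\emph{Step 1: two model objectives.} Put $\eta=k\big(\ell_+'(v)+\frac12\beta s'(v)\big)$ and
$$
F(f)=-\ip gf+\tau H(f),\qquad H(f)=\ell_+(f(0))-\eta f(a).
$$
Define $\tilde F$ in the same way, with $\tilde\ell_+$ in place of $\ell_+$. Both depend only on $(f(0),f(a))$, whose range over $B_r$ does not change when $\RR$ is embedded in $\RR^d$.

The functional $H$ is Lipschitz. For small $\tau$, moving in the direction $g$ therefore lowers $F$, and every minimizer has norm $r$. On this sphere, with $\Delta=f-g$,
$$
F(f)-F(g)=\tfrac12\norm\Delta^2+\tau\big(H(f)-H(g)\big),\qquad\ip g\Delta=-\tfrac12\norm\Delta^2 .
$$
Minimizers thus have $\norm\Delta=O(\tau)$. Let $w$ be the component of $\nabla H(g)$ orthogonal to $g$. For points of the sphere with $\norm\Delta=O(\tau)$, differentiability at $g$ gives
$$
F(f)-F(g)=\tfrac12\norm{\Delta+\tau w}^2-\tfrac12\tau^2\norm w^2+o(\tau^2).
$$
Comparing with $g-\tau w$, rescaled to have norm $r$, shows that every minimizer has $\Delta=-\tau w+o(\tau)$. Since $\phi(a)$ is orthogonal to $g$,
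$$
f(a)=\tau\big(\eta-k\ell_+'(v)\big)+o(\tau)=\tfrac12\tau k\beta s'(v)+o(\tau).
$$
The same calculation for $\tilde F$ gives $\tilde f(a)=-\frac12\tau k\beta s'(v)+o(\tau)$.

Fix a small $\tau$ and let $y_*=\sign s'(v)$. There is $\zeta>0$ with
\begin{equation}\label{split}
y_*f(a)>\zeta,\qquad y_*\tilde f(a)<-\zeta
\end{equation}
for all minimizers of $F$ and $\tilde F$ respectively. By stability, \eqref{split} persists under uniformly small changes of the two objectives.

\emph{Step 2: realizing the linear terms.} A \emph{cloud} around $x$ consists of points $x_j=x+Le_j$, $1\le j\le N$, with equal weights and a common label. Here the $e_j$ are new coordinate directions, and $L$ is chosen so that $\delta:=e^{-L^2/2}=N^{-1/4}$. We have $K(x,x_j)=\delta$ and $K(x_i,x_j)=\delta^2$ for $i\ne j$. The vectors $\phi(x_j)-\delta\phi(x)$ are therefore orthogonal, with norm at most $1$. By Bessel's inequality,
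\begin{equation}\label{bessel}
\sum_j\big(f(x_j)-\delta f(x)\big)^2\le r^2\qquad\text{for all }f\in B_r .
\end{equation}
A cloud with label $y$ and total weight $m/\delta$ thus contributes
$$
\frac m\delta\Big(\ell\big(y,\delta f(x)\big)+O(N^{-1/2})\Big)=-m\,yf(x)+o(1)
$$
to $R$, uniformly on $B_r$ as $N\to\infty$. It contributes the same to $\tilde R$, because $s'(0)=0$.

The common linear part of $F$ and $\tilde F$ is a combination of $f(0)$ and $f(a)$. So a cloud around $0$, a cloud around $a$ and weight $\tau$ on $(0,1)$ give a sample whose objectives are as close to $F$ and $\tilde F$ as we wish. Fix such a sample, using at most half the tolerance allowed for \eqref{split}. Let $W$ be its total weight.

\emph{Step 3: amplification.} Add a third cloud around $a$, with label $y_*$, total weight $2W/\epsilon$ and a new size $N$. Its contribution to either objective tends to zero uniformly as $N\to\infty$. So \eqref{split} holds for all clean and noisy minimizers once $N$ is large.

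By \eqref{bessel}, any such minimizer has the same strict sign at $x_j$ as at $a$, with at most $r^2/(\delta\zeta)^2=O(\sqrt N)$ exceptions. For large $N$ the exceptions are at most an $\epsilon/2$ fraction of the cloud. The cloud carries at least a $1-\epsilon/2$ fraction of the total weight. Clean minimizers therefore have error at most $\epsilon$, and noisy minimizers have error at least $1-\epsilon$. All instances are distinct, so the labels are deterministic.
\end{proof}

\end{document}
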